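# On the Min-Max-Delay Problem in Series-Parallel Networks: Excluded Minors, Rounding, and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-Max-Delay problem, a given rate must be sent through a network with integer capacities and constant edge delays so that the slowest path used is as fast as possible. Liu, Deng, Zeng and Chen showed that requiring integer path rates can raise the optimal delay by an arbitrarily large factor. We ask which topologies allow this, and prove that among two-terminal series-parallel networks their example is the only obstruction. Let $\kappa$ be the largest $n$ such that the network has a minor made of $n$ parallel source–sink chains of $n$ doubled edges each. Then its worst integrality gap, over all capacities, delays and rates, lies between $\lceil\kappa/2\rceil$ and $(\sqrt{2\kappa+2}+1)^2$. The upper bound comes from a polynomial-time rounding algorithm. The same algorithm shows that, in any series-parallel network, a flow with integer edge rates can be decomposed into unit paths while losing a factor of at most $3+2\sqrt2$ in maximum delay. The characterization does not extend to all planar acyclic networks.

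## I. Introduction

Delay-sensitive traffic often comes in indivisible units. A video call may be pinned to one route, a circuit occupies a whole channel, and a convoy cannot be spread over several tracks. Such systems are commonly planned with fractional flows. Since capacities and demands change more often than the layout of links, it is useful to know from the layout alone whether a fractional plan can be trusted.

Earlier work follows two directions. The first concerns algorithms. The fractional Min-Max-Delay problem is weakly NP-complete and has a fully polynomial time approximation scheme (FPTAS) [1], [2]. The integer problem is strongly NP-complete [1] and contains the min-max disjoint paths problem [3]. For $R$ disjoint paths in a series-parallel network, Bhaskar et al. [4] give an $O(\log R)$-approximation. They also give a guarantee that depends on how often series and parallel compositions alternate. Pieńkosz and Kołtyś [5] study the *saturated* case, in which the edge rates are prescribed and only their decomposition into unit paths is chosen.

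The second direction compares integer and fractional optima. Baier et al. [6] compare rates under a fixed delay bound. Liu et al. [1] compare delays at a fixed rate, and obtain an arbitrarily large gap on one family of series-parallel networks. Tab. I lists the results closest to ours.

**Table I. Integer Min-Max-Delay flows in series-parallel networks.**

| | Earlier work | This paper |
|---|---|---|
| Integrality gap of a topology | unbounded on one family [1] | $\Theta(\kappa+1)$ for every topology |
| Approximation ratio | $O(\log R)$ [4] | $4\kappa+6$ (incomparable) |
| Approximation ratio, saturated case | $O(\log R)$ [4] | $6$ |

This paper asks for a converse to the example in [1]: *must a topology with a large integrality gap contain that example?* The question is analogous to Milchtaich's characterization of the topologies that admit Braess's paradox [7]. It differs from the studies above in two ways:

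- The topology is fixed, and the bound must hold for every choice of capacities, delays and rate.
- The bound may not depend on the size of the network or on how deeply its parts are nested.

Our results are as follows.

▷ We show that the worst gap of a series-parallel topology lies between $\lceil\kappa/2\rceil$ and $(\sqrt{2\kappa+2}+1)^2$ (Thm. 3 in Sec. V). A class of such topologies therefore has bounded gap exactly when it excludes some network of the type in [1] as a minor.

▷ We give a polynomial-time rounding algorithm for series-parallel networks (Thm. 2 in Sec. IV), which yields the upper bound.

▷ We show that saturated series-parallel instances have gap at most $3+2\sqrt2$ and admit a 6-approximation (Thms. 4 and 5). To our knowledge, no constant ratio was known for this case.

▷ We construct planar acyclic networks with $\kappa\le4$ and unbounded gap (Thm. 6), so the series-parallel assumption cannot be dropped.

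## II. System Model and Problem Formulation

A network is a directed multigraph $G=(V,E)$ with a source $s$ and a sink $t\ne s$. An instance gives each edge a non-negative integer capacity $c_e$ and a non-negative integer delay $d_e$, and specifies a positive integer rate $R$.

A feasible flow $f$ assigns rates $f^p\ge0$ to the $s$–$t$ paths so that
$$\sum_p f^p=R,\qquad f_e\triangleq\sum_{p\ni e}f^p\le c_e\quad\forall e\in E.$$
Paths with $f^p>0$ are *flow-carrying*, and $\mathcal D(f)$ is the largest delay of such a path. The flow is *integer* if every $f^p$ is an integer. We consider only instances that have a feasible flow.

Following [1], let $f_{\sf MM}$ minimize $\mathcal D$ over feasible flows, and let $f_{\sf IMM}$ minimize it over feasible integer flows. We study
$$\textsf{Int-Gap}\triangleq\frac{\mathcal D(f_{\sf IMM})}{\mathcal D(f_{\sf MM})},\qquad \Gamma(G)\triangleq\sup_{c,d,R}\textsf{Int-Gap}.$$
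If $\mathcal D(f_{\sf MM})=0$, the zero-delay edges also support an integer flow of rate $R$, and we set the gap to 1.

An instance is *saturated* if its capacities are the edge rates of an $s$–$t$ flow of rate $R$. In an acyclic network, every feasible flow then has $f_e=c_e$ for all $e$, because $c-f$ is a non-negative circulation.

**Definition 1 (Series-parallel network).** A single edge is series-parallel. If $H_1$ and $H_2$ are series-parallel, so are their *series composition*, which identifies the sink of $H_1$ with the source of $H_2$, and their *parallel composition*, which identifies the two sources and the two sinks.

We fix a binary tree of compositions producing $G$, which can be found in linear time [9]. The networks at its nodes are called *components*. A *path across* a component runs from its source to its sink. Three standard facts follow by induction:

- $G$ is acyclic.
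- Every $s$–$t$ path of the underlying undirected graph is a directed path [8].
- If an $s$–$t$ path uses an edge of a component $H$, its edges in $H$ form a path across $H$.

**Definition 2 (Minor).** A network $L$ is a minor of $G$ if, ignoring directions, the following holds. The nodes of $L$ correspond to disjoint connected node sets of $G$, called *branch sets*. The edges of $L$ correspond to distinct edges of $G$ between the appropriate branch sets. The branch sets of the source and sink of $L$ contain $s$ and $t$, respectively.

**Definition 3.** The *block* $B_\ell$ is the series composition of $\ell$ pairs of parallel edges. The network $L_{w,\ell}$ is the parallel composition of $w$ copies of $B_\ell$. We let $\kappa(G)$ be the largest $n\ge1$ such that $L_{n,n}$ is a minor of $G$, or 0 if there is none.

The example in [1] has the form $L_{w,w+1}$ once its connecting edges are contracted.

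## III. Excluded Minors

### A. A Large Minor Forces a Large Gap

The case $k=1$ of the next lemma is essentially the construction of [1].

**Lemma 1.** *If $w,k,\ell$ are positive integers with $\ell\le wk+1$, then $\Gamma(L_{w,\ell})\ge\lceil\ell/(k+1)\rceil$.*

*Proof.* In each pair, make one edge *fast*, with capacity $k$ and delay 0. Make the other *slow*, with capacity 1 and delay 1. Set $R=wk+1$.

In each block, send $1/w$ along each of the $\ell$ paths with exactly one slow edge, and send $k+(1-\ell)/w\ge0$ along the path with none. Every fast edge carries $k$, so this flow is feasible. The fast edges alone carry at most $wk$ in total, and hence $\mathcal D(f_{\sf MM})=1$.

An integer flow sends $k+1$ units through some block. These units use all $\ell$ slow edges of the block, so one of them has delay at least $\lceil\ell/(k+1)\rceil$. ∎

**Theorem 1.** *Every series-parallel network satisfies $\Gamma(G)\ge\lceil\kappa(G)/2\rceil$.*

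*Proof.* Let $n=\kappa(G)\ge1$, and take the instance of Lem. 1 on $L=L_{n,n}$ with $k=1$. Copy its data to the corresponding edges of $G$. Give the edges inside branch sets capacity $R$ and delay 0, and give all other edges capacity 0.

An $s$–$t$ path of $L$ extends through the branch sets to an undirected $s$–$t$ path of $G$, which is directed because $G$ is series-parallel. Conversely, a flow-carrying path of $G$ contracts to an undirected $s$–$t$ walk in $L$. This walk contains an $s$–$t$ path, which is directed because $L$ is series-parallel.

Both translations preserve feasibility and integrality, and neither increases delays. The two instances therefore have the same gap. ∎

### B. Length and Width of Components

Define the *length* of a component by
$$\ell(H)=\begin{cases}0&\text{for an edge},\\ \ell(H_1)+\ell(H_2)&\text{for a series composition},\\ \max\{1,\ell(H_1),\ell(H_2)\}&\text{for a parallel composition}.\end{cases}$$
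The components of length 0 are exactly those that are paths.

For an integer $n\ge1$, define the *width* $w_n(H)$ to be 0 if $\ell(H)<n$. Otherwise, set
$$w_n(H)=\begin{cases}\max\{1,w_n(H_1),w_n(H_2)\}&\text{for a series composition},\\ \max\{1,w_n(H_1)+w_n(H_2)\}&\text{for a parallel composition}.\end{cases}$$
Length never decreases from child to parent. Hence the width of any series composition is at least the width of each child, and the width of any parallel composition is at least the sum of its children's widths.

**Lemma 2.** *If $w_n(H)\ge1$, then $L_{w_n(H),n}$ is a minor of $H$. In particular, $w_n(G)<n$ for $n=\kappa(G)+1$.*

*Proof.* We first show by induction that $B_{\ell(H)}$ is a minor of $H$, where $B_0$ denotes one edge. In a series composition, concatenate the children's minors and contract any surplus $B_0$. In a parallel composition, keep a child of largest length, unless both children are paths, in which case they form $B_1$.

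If $w_n(H)=1$, contracting surplus pairs now gives $B_n=L_{1,n}$. For larger widths we use induction again. In a series composition, keep a child of largest width and contract the other to a point. In a parallel composition, place the children's minors side by side, deleting any child of width 0.

Finally, $w_n(G)\ge n$ would make $L_{n,n}$ a minor of $G$, which is impossible for $n=\kappa(G)+1$. ∎

For a feasible flow $f$, let $P_H$ be the set of flow-carrying paths that use $H$. Let $d_H(p)$ be the delay of $p$ inside $H$, which is 0 if $p$ does not use $H$.

**Lemma 3.** *A path across $H$ that uses only edges with $f_e>0$ has delay at most $\max\{1,\ell(H)\}\,\mathcal D(f)$.*

*Proof.* We prove the bound with $D_H=\max_{p\in P_H}d_H(p)$ in place of $\mathcal D(f)$. It holds for edges and passes directly to parallel compositions.

Consider a series composition. If both children have positive length, add their bounds. Otherwise one child, say $H_2$, is a path of some delay $d$. Then $D_H=D_{H_1}+d$, and the delay in question is at most
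$$\max\{1,\ell(H_1)\}D_{H_1}+d\le\max\{1,\ell(H)\}D_H.\qquad∎$$

## IV. Polynomial-Time Rounding Algorithm

We build unit paths from the bottom of the composition tree upward. At a series composition, we must decide how to pair the paths of the two children. Pairing fast with fast, as in greedy minimum-cost flow [10], lets the slow paths grow without bound. Pairing fast with slow, as in [4], evens out the delays but uses up fast paths that may be needed later.

Our algorithm pairs fast with fast until a path becomes long. That path then receives a share of the fractional flow, which we call a voucher. The voucher entitles it to continuations about as fast as those of the share.

### A. Comparing Lists of Delays

A *list* $\alpha$ is a finite collection of items, each with a non-negative weight and a non-negative cost per unit weight. Its total weight is $|\alpha|$. For $0\le u\le|\alpha|$, let $\Lambda_\alpha(u)$ be the least cost of a selection of weight $u$, where items may be taken in part. For $y\ge0$, let
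$$\Psi_\alpha(y)=\sum_{\text{items}}\text{weight}\cdot\max\{y-\text{cost},0\}.$$
Taking items in order of cost shows that
$$\Psi_\alpha(y)=\max_{0\le u\le|\alpha|}\bigl(yu-\Lambda_\alpha(u)\bigr),\qquad \Lambda_\alpha(u)=\max_{y\ge0}\bigl(yu-\Psi_\alpha(y)\bigr).$$
These identities, together with the limit $y\to\infty$, give the equivalence in the next definition. The relation is a form of weak majorization [11].

**Definition 4.** A list $\alpha$ *covers* a list $\beta$ if $\Psi_\alpha\ge\Psi_\beta$ on $[0,\infty)$. Equivalently, $|\alpha|\ge|\beta|$ and $\Lambda_\alpha\le\Lambda_\beta$ on $[0,|\beta|]$.

**Lemma 4.** *Let $\alpha,\alpha_1,\alpha_2$ be lists of unit-weight items.*

*(a) Covering is preserved by taking unions on both sides, by lowering costs in the covering list, and by lowering weights in the covered list.*

*(b) Deleting a costliest item of $\alpha$ leaves $\Lambda_\alpha$ unchanged on $[0,|\alpha|-1]$. Deleting any item gives a list $\alpha'$ with $\Lambda_{\alpha'}(u-1)\le\Lambda_\alpha(u)$ for $1\le u\le|\alpha|$.*

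*(c) Suppose $|\alpha_1|=|\alpha_2|$, and form $\alpha$ by pairing their items in sorted order and adding costs. Then $\Lambda_\alpha=\Lambda_{\alpha_1}+\Lambda_{\alpha_2}$. Suppose also that $\alpha_i$ covers $\beta_i$, where $\beta_1,\beta_2$ have the same items and weights. Then $\alpha$ covers the list $\beta$ obtained by adding the two costs of each item.*

*Proof.* Part (a) follows from the formula for $\Psi$. For (b), a cheapest selection of weight at most $|\alpha|-1$ can avoid a costliest item. Also, any selection of weight $u$ retains weight at least $u-1$ after one deletion. For (c), sorted pairing produces a sorted list, and $\Lambda_{\beta_1}+\Lambda_{\beta_2}\le\Lambda_\beta$. ∎

The next lemma exchanges a fractional share of weight greater than one for a whole item.

**Lemma 5.** *Let a list $\alpha$ of unit-weight items cover $\beta\cup\theta$, where $\theta$ has total weight $q>1$ and total cost $C$. Put $z=C/(q-1)$. Then $\alpha$ has an item of cost at most $z$. After a costliest such item is deleted, the remaining list covers $\beta$.*

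*Proof.* For $y\ge z$ we have $\Psi_\theta(y)\ge qy-C\ge y$. Thus $\Psi_\alpha(y)>0$ for every $y>z$, and some item has cost at most $z$. Let $x$ be the largest such cost, and let $\alpha'$ be the list after the deletion.

For $y\le x$, we have $\Psi_{\alpha'}(y)=\Psi_\alpha(y)\ge\Psi_\beta(y)$. For $y\ge z$,
$$\Psi_{\alpha'}(y)\ge\Psi_\alpha(y)-y\ge\Psi_\beta(y)+\Psi_\theta(y)-y\ge\Psi_\beta(y).$$
On $[x,z]$, the function $\Psi_{\alpha'}$ is affine, because no cost lies in $(x,z]$. Since $\Psi_\beta$ is convex, the inequality at the two endpoints extends to the whole interval. ∎

### B. The Algorithm

Let $f$ be a feasible flow in a series-parallel network $G$, with $\mathcal D(f)\le D$ and $D>0$. Fix an integer $n\ge1$ satisfying one of two conditions:

- **(A)** $w_n(G)<n$. In this case write $w=w_n$.
- **(B)** $n=1$ and every $f_e$ is an integer. In this case set $w\equiv0$.

Choose $q>1+1/\sqrt{2n}$ and put $T=qnD$. For each component, define
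$$r_H=\sum_{p\in P_H}f^p,\qquad M_H=\sum_{p\in P_H}f^pd_H(p),\qquad \phi_H=r_H-\lceil r_H\rceil+1\in(0,1].$$

The algorithm gives $H$ exactly $\lceil r_H\rceil$ *slots*. Each slot holds a path across $H$ or is *vacant*.

Some paths are *protected*. A protected path $Q$ has a *voucher* $\theta_Q$, which is a non-negative weighting of the flow-carrying paths with total weight $q$. The voucher stays unchanged as $Q$ is extended. Let $a_H$ be the number of protected paths in $H$, and let $\theta_H$ be the sum of their vouchers.

The other slots form the *pool* $\pi_H$, a list of unit-weight items. A pool path costs the minimum of its delay and $T$, and a vacant slot costs $T$. We compare the pool with the list $\mu_H$, in which each $p\in P_H$ has weight $f^p-\theta_H(p)$ and cost $d_H(p)$.

**Edge.** Put $\lceil f_e\rceil$ copies of $e$ in the pool.

**Parallel composition.** Take all slots of both children. If there are $\lceil r_H\rceil+1$ of them, delete a costliest pool item.

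**Series composition.** Perform three steps.

1. For each protected path $Q$ of $H_1$ in turn, remove from the pool of $H_2$ a costliest item among those of cost at most
$$z_Q=\frac1{q-1}\sum_p\theta_Q(p)\,d_{H_2}(p),$$
and join it to $Q$. Do the same with the children interchanged.
2. Pair the remaining pool items in sorted order to form $\pi_H$. Two paths are concatenated. A pair containing a vacant slot is vacant.
3. While the pool contains a path $Q$ of delay at least $T$, do the following. If $Q$ is the only pool item of cost $T$ and $\phi_H<1/n$, vacate its slot. Otherwise, protect $Q$ and give it any voucher that satisfies, for the current $\theta_H$,
$$\theta_Q(p)\le f^pd_H(p)/D-\theta_H(p)\quad\forall p.$$

### C. Analysis

**Lemma 6.** *Every step can be carried out, and the finished slots of each component $H$ satisfy the following.*

- **(I1)** *At least $r_H-w(H)/n$ slots hold paths. No edge $e$ lies on more than $\lceil f_e\rceil$ of these paths. Every pool path has delay less than $T$.*
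- **(I2)** *$\theta_H(p)\le f^pd_H(p)/D$ for all $p$.*
- **(I3)** *$\pi_H$ covers $\mu_H$.*
- **(I4)** *$\Lambda_{\pi_H}(r_H-a_H)+qDa_H\le M_H$.*
- **(I5)** *Each protected path $Q$ has delay at most $2T+\frac1{q-1}\sum_p\theta_Q(p)d_H(p)$.*

*Proof.* We first record some consequences of these properties. Since $w(H)\le w(G)<n$, property (I1) allows at most one vacant slot, and none when $n=1$. A vacant slot is strictly costlier than every pool path. Property (I2) makes the weights of $\mu_H$ non-negative, and summing it gives
$$qa_H\le M_H/D\le r_H.\tag{1}$$
In particular, $a_H<r_H$ whenever $r_H>0$. Also,
$$|\pi_H|=\lceil r_H\rceil-a_H\ \ge\ r_H-a_H\ \ge\ r_H-qa_H=|\mu_H|.\tag{2}$$

We now use induction on the composition tree. If $r_H=0$, there are no slots and nothing to prove. For an edge with $f_e>0$, we have $d_e\le D<T$, and all five properties hold.

**Parallel composition.** The children have $\lceil r_H\rceil$ or $\lceil r_H\rceil+1$ slots in total. Properties (I2) and (I5) are inherited, and the joint pool is non-empty by (1).

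If a path is deleted, no slot was vacant, so $\lceil r_H\rceil$ paths remain. Otherwise no path is lost, and we use $w(H)\ge w(H_1)+w(H_2)$. This proves (I1).

Before the deletion, (I3) holds by Lem. 4(a), and (I4) follows by combining the children's cheapest selections. The deletion preserves both, by (2) and Lem. 4(b).

**Series composition, Steps 1 and 2.** Both children have rate $r=r_H$ and path set $P_H$. Put $a=a_{H_1}+a_{H_2}$. Adding the two instances of (I2) gives (I2) for $H$. Hence $a<r$, and $\theta_{H_1}(p)+\theta_{H_2}(p)\le f^p$ for all $p$.

We may therefore apply Lem. 5 to the pool of $H_2$ once for each protected path $Q$ of $H_1$. Each application splits the voucher $\theta_Q$, with costs $d_{H_2}$, off the covered list. It shows that the item requested in Step 1 exists.

This item is a path. For $n=1$ there are no vacant slots. For $n\ge2$ we have $q-1>1/n$, and so
$$z_Q\le\frac{qD}{q-1}<T.$$
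The item's delay equals its cost, which is at most $z_Q$. Thus (I5) is preserved. The same argument applies with the children interchanged.

After Step 1, each remaining pool $\pi_i'$ has $\lceil r\rceil-a$ items. It covers the list on $P_H$ with weights $f^p-\theta_{H_1}(p)-\theta_{H_2}(p)$ and costs $d_{H_i}(p)$. Lem. 4(c) gives (I3) after Step 2, since truncating costs at $T$ only lowers them. By Lem. 4(b) and (c),
$$\Lambda_{\pi_H}(r-a)\le\sum_{i=1}^2\Lambda_{\pi_i'}(r-a)\le\sum_{i=1}^2\Lambda_{\pi_{H_i}}(r-a_{H_i})\le M_H-qDa,$$
which is (I4).

If both children have a vacant slot, these two slots are paired. Thus $H$ has as many paths as the child with fewer paths, which is at least $r-w(H)/n$. Each path of a child is used at most once. All properties now hold except possibly the last sentence of (I1), and every pool path has delay less than $2T$.

**Series composition, Step 3.** We show that each iteration preserves the properties established so far. Below, $a$ denotes the current number of protected paths.

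Suppose the slot of $Q$ is vacated. Then $\phi_H<1/n$. This rules out condition (B), under which every $r_H$ is an integer and $\phi_H=1$. Since $Q$ has delay at least $T>nD$, Lem. 3 gives $\ell(H)\ge n$, and so $w(H)\ge1$. No slot was vacant before, so the number of paths becomes
$$\lceil r\rceil-1=r-\phi_H\ge r-w(H)/n.$$
No cost or voucher changes.

Suppose instead that $Q$ is protected, and put $u=r-a>0$. Before the change, the pool has $\lceil u\rceil$ items. Its cheapest selection of weight $u$ takes weight $\phi_H$ of a costliest item and all of every other item. Either $\phi_H\ge1/n$ or two items cost $T$. In both cases, the selection contains weight at least $1/n$ at cost $T$.

Hence $\Lambda_{\pi_H}(u)\ge T/n=qD$, and (I4) gives
$$q(a+1)\le M_H/D\le r.$$
The total slack in (I2) is $M_H/D-qa\ge q$, so the required voucher exists. The same inequality gives $u>1$. Dropping the costliest unit of weight from the selection shows that
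$$\Lambda_{\pi_H}(u-1)\le\Lambda_{\pi_H}(u)-qD.$$

The path $Q$ is a costliest pool item, so its removal leaves $\Lambda_{\pi_H}$ unchanged on $[0,u-1]$. This proves (I4) with $a+1$ protected paths. It also proves (I3), because the new list $\mu_H$ is obtained by lowering weights and has total weight $r-q(a+1)\le u-1$. Finally, $Q$ has delay less than $2T$ and so satisfies (I5).

Each iteration removes one path of delay at least $T$ from the pool. The loop therefore ends, and then all of (I1) holds. ∎

**Theorem 2.** *Let $f$ be a feasible flow in a series-parallel network, with $\mathcal D(f)\le D$ and $D>0$. Assume (A) or (B), and let $q>1+1/\sqrt{2n}$. There is an integer flow $g$ of rate $R$ with $g_e\le\lceil f_e\rceil$ for all $e$ and*
$$\mathcal D(g)\le\Bigl(2qn+\frac q{q-1}\Bigr)D.\tag{3}$$
*If the data are rational and $f$ is given by its flow-carrying paths, then $g$ can be found in polynomial time.*

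*Proof.* Apply Lem. 6 to $G$. Since $r_G=R$ is an integer and $w(G)/n<1$, all $R$ slots hold paths. Send one unit along each. Pool paths have delay less than $T$, and protected paths have delay at most $2T+qD/(q-1)$. This gives (3).

For the running time, first set aside $\lfloor f^p\rfloor$ units on each path $p$, and round only the remainder. Edge rates change by integers, so the hypotheses and conclusions are preserved. The remaining rate is less than the number of flow-carrying paths, which bounds the number of slots per component. Vouchers can be filled greedily, so their entries have a common denominator of polynomial bit length. ∎

As $q$ decreases to $1+1/\sqrt{2n}$, the factor in (3) tends to $(\sqrt{2n}+1)^2$. There are only finitely many integer flows of rate $R$. Under (A) or (B), one of them therefore satisfies
$$g_e\le\lceil f_e\rceil\le c_e\quad\forall e,\qquad \mathcal D(g)\le(\sqrt{2n}+1)^2\,\mathcal D(f).\tag{4}$$
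When $\mathcal D(f)=0$, this follows from ordinary flow integrality.

## V. Integrality Gap

### A. Series-Parallel Networks

**Theorem 3.** *Every series-parallel network satisfies*
$$\Bigl\lceil\frac{\kappa(G)}2\Bigr\rceil\le\Gamma(G)\le\Bigl(\sqrt{2\kappa(G)+2}+1\Bigr)^2.$$
*Consequently, a class of series-parallel networks has bounded integrality gap if and only if, for some $n$, none of its members has $L_{n,n}$ as a minor.*

*Proof.* The lower bound is Thm. 1. By Lem. 2, condition (A) holds with $n=\kappa(G)+1$. Applying (4) to $f_{\sf MM}$ gives the upper bound. ∎

Since $L_{n,n}$ has $2n^2$ edges, the worst gap among series-parallel networks with at most $m$ edges is $\Theta(\sqrt m)$. The example in [1] thus has the largest possible order for its size within this class.

Deep nesting alone does not create a large gap. Suppose every parallel composition has a single edge as one child, as in a main line with arbitrarily nested bypasses. Then $w_2(G)\le1$, and (4) gives $\Gamma(G)\le9$.

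The leading coefficient 2 of the up bound in Thm. 3 cannot be lowered below 1. Indeed, Lem. 1 with $k=w$ gives $\Gamma(L_{w,w^2+1})\ge w$. This network has $\kappa=w$. To see this, note that the two terminal branch sets occupy a prefix and a suffix of each block. A connected set outside them that is adjacent to both must occupy all remaining nodes of one block, so at most $w$ such sets are disjoint.

The dependence on $\kappa$ disappears when the edge rates are already integers.

**Theorem 4.** *Let $f$ be a feasible flow with integer edge rates in a series-parallel network. There is an integer flow $g$ with the same edge rates and $\mathcal D(g)\le(3+2\sqrt2)\mathcal D(f)$. In particular, saturated series-parallel instances have $\textsf{Int-Gap}\le3+2\sqrt2$.*

*Proof.* Apply (4) under condition (B). The differences $f_e-g_e$ form a non-negative circulation in an acyclic network, so they vanish. ∎

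**Theorem 5.** *For every series-parallel instance, a feasible integer flow with maximum delay at most $(4\kappa(G)+6)\mathcal D(f_{\sf MM})$ can be found in polynomial time. If the instance is saturated, the factor can be replaced by 6.*

*Proof.* The case $\mathcal D(f_{\sf MM})=0$ is detected and solved by a maximum flow computation on the zero-delay edges.

Otherwise, use the FPTAS of [2]. For any fixed $\epsilon>0$, it finds in polynomial time a feasible flow $f$ with $\mathcal D(f)\le(1+\epsilon)\mathcal D(f_{\sf MM})$. Take $\epsilon=1/35$ and apply Thm. 2 with $q=7/4$. The resulting factor is
$$\frac{36}{35}\Bigl(\frac{7n}2+\frac73\Bigr)=\frac{18(n-1)}5+6.$$
In general, use the least $n$ with $w_n(G)<n$. It is computed from the recursions in Sec. III-B and is at most $\kappa(G)+1$. For a saturated instance, use condition (B) and $n=1$. ∎

### B. Beyond Series-Parallel Networks

Other topologies have a second source of gap. Two half-units can cross at a unit-capacity edge, whereas two whole units cannot. This device is familiar from multicommodity flow [12].

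**Theorem 6.** *For every $J\ge1$, there is a planar acyclic network with $\kappa(G)\le4$ and $\Gamma(G)\ge(J+1)/2$.*

*Proof.* Take an upper and a lower directed path,
$$s,u_1,u_1',\dots,u_J,u_J',t\qquad\text{and}\qquad s,v_1,v_1',\dots,v_J,v_J',t,$$
with edge capacities 1 and $J$, respectively. For each $i$, add a *crossing* between them, made of the unit-capacity edges
$$(u_i,x_i),\ (v_i,x_i),\ (x_i,x_i'),\ (x_i',u_i'),\ (x_i',v_i').$$
The network is planar and acyclic. Give delay 1 to the $J+1$ upper edges that are not of the form $(u_i,u_i')$, and delay 0 to all other edges. Set $R=J+1$. Each edge of delay 1 lies in a cut of capacity $R$, so every feasible flow fills it.

**The gap.** View the flow as $2R$ half-units, of which two start on the upper path. At each crossing, move down a half-unit that has been on the upper path longest, and move up one that has never been there. This flow is feasible and has maximum delay at most 2.

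In an integer flow, the unit arriving at $u_i$ must leave through $u_i'$. Otherwise, both it and the unit replacing it would use $(x_i,x_i')$. One unit therefore has delay $J+1$.

**The minors.** Put $Z_0=\{s\}$, $Z_h=\{u_h,v_h\}$ for $1\le h\le J$, and $Z_{J+1}=\{t\}$. Each of these sets separates the nodes before it from those after it. Deleting all of them leaves an undirected forest.

Suppose $L_{5,5}$ is a minor, with terminal branch sets $S\ni s$ and $S'\ni t$. The interiors of its five blocks give five disjoint connected subgraphs outside $S\cup S'$. Each contains an undirected cycle and is adjacent to both $S$ and $S'$.

By connectivity, $S$ meets exactly $Z_0,\dots,Z_j$ for some $j\le J$, and $S'$ meets exactly $Z_i,\dots,Z_{J+1}$ for some $i\ge1$. Each of the five subgraphs contains a cycle and so meets some $Z_h$. We cannot have $i\le h\le j$, since both nodes of such a $Z_h$ lie in $S\cup S'$.

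If $h>j$, the subgraph must meet $Z_{j+1}$ in order to reach $S$. If $h<i$, it must meet $Z_{i-1}$ in order to reach $S'$. These two sets have at most four nodes in total, a contradiction. ∎

## VI. Conclusion

Up to a constant factor, the worst integrality gap of Min-Max-Delay on a series-parallel topology is determined by the largest network of Liu et al.'s type that it contains as a minor. The proof gives a polynomial-time rounding algorithm and a 6-approximation for saturated series-parallel instances.

Two questions remain open. The best leading coefficient in the upper bound lies between 1 and 2. For general topologies, Thm. 6 shows that further obstructions are needed, and we have not determined them.
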